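# The Limits of Coupling for Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features (RFs) estimate a kernel matrix by Monte Carlo. Coupling the samples can lower the variance of this estimate by an arbitrarily large factor, yet the downstream benefit is often small. It has been proposed to optimise the coupling for a spectral cost instead, which is a multi-marginal optimal transport problem. We bound what this can achieve, for every RF mechanism, dataset and sample size. Our main result is a *spectral correlation gap*: $M$ independent features match any coupling of $m$ features on every operator monotone spectral statistic, up to a factor $1+m/M$. For general concave statistics and features of bounded rank, the factor is $1+O(\sqrt{m/M})$. Both rates are sharp. We then solve the entropy-regularised transport problem for the Gaussian process KL cost exactly, for rank-one features and any $m$. The solution is a *determinantal coupling*. It never increases variance, is within half a nat per feature of the best coupling, and gives regression guarantees without logarithmic oversampling.

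## 1 Introduction

Kernel methods and Gaussian processes (GPs) work with the Gram matrix $K$ of $N$ datapoints, at a cost cubic in $N$. Random features replace $K$ by an unbiased low-rank estimate $\widehat K$, an average over $m$ random frequencies (Rahimi and Recht, 2007).

**Couplings for RFs.** The frequencies need not be independent, since any joint law with the correct marginals leaves $\widehat K$ unbiased. Such *couplings* include orthogonal frequencies (Yu et al., 2016) and randomised quasi-Monte Carlo (Huang and Huang, 2025). Building on Rowland et al. (2018), Reid et al. (2024) posed the search for the best coupling as a multi-marginal optimal transport (OT) problem. They solved it for the norms of two orthogonal frequencies, with variance as the cost.

**From variance to the spectrum.** Reid et al. also found that their norm couplings lowered variance without improving GP posteriors. They suggested keeping the OT formulation and changing the cost, for instance to a spectral property of $\widehat K$. This agrees with evidence that the spectrum predicts learning performance better than entrywise error does (Avron et al., 2017; Zhang et al., 2019).

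**Limitations of previous results.** Existing downstream analyses treat particular constructions (Choromanski et al., 2018; Huang et al., 2024; Eguchi, 2026). They do not say how far the best coupling could go. The OT problem has exponentially many variables, and a close relative with a log-determinant cost is NP-hard (Altschuler and Boix-Adserà, 2021). We therefore ask: *how much can any coupling improve the spectrum of an RF estimator, and does a tractable coupling come close?*

**Correlation gaps and volume sampling.** Two lines of work are closest to ours. For monotone submodular set functions, independent sampling is within a factor $e/(e-1)$ of the best coupling (Calinescu et al., 2007; Agrawal et al., 2010). This covers the log-determinant at equal sample sizes. However, most spectral statistics are not submodular, and the result gives no vanishing gap once a larger sample is renormalised. We use instead a leave-one-out argument of the kind used for ridge regression by Mourtada and Rosasco (2022).

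Sampling proportionally to a determinant is well studied in regression and experimental design (Nikolov, 2015; Singh and Xie, 2020; Dereziński et al., 2022; Nikolov et al., 2022). Liu et al. (2026) use a determinantal prior on frequencies. Such a tilt generally distorts the marginals. We restore them with a potential, as in maximum-entropy rounding (Asadpour et al., 2010). Our analysis draws on stable polynomials and their capacity (Gurvits, 2008; Marcus et al., 2015; Anari and Oveis Gharan, 2017).

**Our contributions.**

1. We prove a correlation gap for the whole spectrum of $\widehat K$, with sharp rates and no dependence on the kernel, data or dimension (**Sec. 3.1**).
2. We deduce that $m/\varepsilon$ independent features match any coupling of $m$ features to relative error $\varepsilon$, for three standard measures of GP approximation (**Sec. 3.2**).
3. We solve the entropic OT problem for the KL cost. The solution is never worse than independent sampling in variance or KL, and is near-optimal among all couplings (**Sec. 4.1**).
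4. We prove prediction guarantees for this coupling that independent features cannot meet, and show how to sample it (**Secs 4.2 and 4.3**).

The main text gives proof sketches, and the Appendices give complete proofs.

## 2 Preliminaries

**Mechanisms and couplings.** Fix $N$ inputs. An *RF mechanism* consists of a distribution $\eta$ on a frequency space $\Omega$ and a measurable map $X$ from $\Omega$ to positive semidefinite $N\times N$ matrices, with $\mathbb E\operatorname{tr}X<\infty$. The Gram matrix and its estimate are
$$K=\mathbb E_\eta X(\omega),\qquad \widehat K=\frac1m\sum_{i=1}^mX(\omega_i).$$
For random Laplace features, and Fourier features with a random phase, $X=zz^\top$ has rank one. For sine–cosine Fourier features it has rank at most two. Random binning gives higher rank.

Let $\Lambda_m(\eta)$ be the set of laws of $(\omega_1,\dots,\omega_m)$ whose marginals all equal $\eta$. We write $\widehat K_\mu$ for the estimate under $\mu\in\Lambda_m(\eta)$, and $\widehat K_M$ for the estimate from $M$ independent frequencies.

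**Downstream costs.** For a noise variance $\sigma^2>0$, put $A=K+\sigma^2I$ and $\widehat A=\widehat K+\sigma^2I$. The *effective dimension* is $d_{\rm eff}=\operatorname{tr}KA^{-1}$ and the *information gain* is $\gamma=\frac12\log\det(I+K/\sigma^2)$. We consider three costs, each simplified using $\mathbb E\widehat K=K$:
$$
\begin{aligned}
\mathcal I_{\rm KL}(\mu)&=\mathbb E\,\mathrm{KL}\big(\mathcal N(0,\widehat A)\,\|\,\mathcal N(0,A)\big)=\gamma-\tfrac12\mathbb E\log\det(I+\widehat K/\sigma^2),\\
\mathcal I_{\rm W}(\mu)&=\mathbb E\,W_2^2\big(\mathcal N(0,\widehat K),\mathcal N(0,K)\big)=2\operatorname{tr}K-2\,\mathbb E\operatorname{tr}(K^{1/2}\widehat KK^{1/2})^{1/2},\\
\mathcal I_{\rm post}(\mu)&=\sigma^2d_{\rm eff}-\sigma^2\,\mathbb E\operatorname{tr}\widehat K\widehat A^{-1}.
\end{aligned}\tag{1}
$$
The last is the amount by which the approximate GP underestimates the total posterior variance at the inputs.

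All three are nonnegative and have the form $\mathcal I_0-\mathbb E\operatorname{tr}g(\Gamma\widehat K\Gamma^\top)$, with $\Gamma$ a fixed matrix, $g$ operator monotone and $g(0)=0$. Their *scales* $\mathcal I_0$ are $\gamma$, $2\operatorname{tr}K$ and $\sigma^2d_{\rm eff}$ respectively. The OT problem is to minimise such a cost over $\Lambda_m(\eta)$.

## 3 Independent features against the best coupling

### 3.1 A spectral correlation gap

Since $\mathbb E\operatorname{tr}\widehat K$ is fixed, a coupling can improve the spectrum only by making it flatter, that is, by raising $\mathbb E\operatorname{tr}g(\widehat K)$ for concave $g$. Our main theorem limits this for all couplings at once.

**Theorem 3.1 (Spectral correlation gap).** *Take any RF mechanism, any $\mu\in\Lambda_m(\eta)$, and a continuous $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$.*

*(a) If $g$ is operator monotone, then for every $M\ge1$,*
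$$\mathbb E\operatorname{tr}g(\widehat K_\mu)\le\Big(1+\frac mM\Big)\,\mathbb E\operatorname{tr}g(\widehat K_M).$$

*(b) If $g$ is concave and nondecreasing, $X$ has rank at most $r$, and $M\ge5rm$, then*
$$\mathbb E\operatorname{tr}g(\widehat K_\mu)\le\Big(1+5\sqrt{\frac{rm}M}\Big)\,\mathbb E\operatorname{tr}g(\widehat K_M).$$
*Without the conditions on $r$ and $M$, the inequality holds with factor $2(1+m/M)$.*

*Proof sketch.* We bound $\operatorname{tr}g(\widehat K_\mu)$ by a sum of single-frequency terms, using a tangent built from the independent sample. The expectation of such a sum does not depend on $\mu$. In other words, the independent sample supplies a dual potential for the OT problem.

The tangent alone is too large for features that the independent sample has not seen. We therefore shrink or delete these first, which is cheap because each rank-one term can add only one large eigenvalue. A leave-one-out identity then bounds the total price. See App. A. ∎

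**Both rates are sharp.** Consider *one-hot features*: $\omega$ is uniform on $\{1,\dots,N\}$ with $N\ge2$, and $z=\sqrt N e_\omega$, so $K=I$. With $m=N$, a random permutation is a coupling with $\widehat K=I$, so it has zero variance.

Each eigenvalue of $\widehat K_M$ is a rescaled binomial with mean $1$ and variance $(m-1)/M$. As $M\to\infty$, the ratio of the two expectations in Thm. 3.1 is
$$1+\frac{m-1}{4M}+o(M^{-1})\ \text{ for } g(x)=\frac{x}{1+x},\qquad 1+\sqrt{\frac{m-1}{2\pi M}}+o(M^{-1/2})\ \text{ for } g(x)=\min(x,1).$$

### 3.2 Consequences for Gaussian processes

Apply Thm. 3.1(a) to the mechanism $\Gamma X\Gamma^\top$ and rearrange.

**Corollary 3.2 (The most a coupling can save).** *Let $\mathcal I$ be any cost in Eq. 1, with scale $\mathcal I_0$. For every $\mu\in\Lambda_m(\eta)$ and every $M$,*
$$\mathcal I(\eta^{\otimes M})\le\frac{M}{M+m}\,\mathcal I(\mu)+\frac m{M+m}\,\mathcal I_0 .$$
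*In particular, if some coupling of $m$ features has cost at most $\varepsilon\mathcal I_0$, then $\lceil m/\varepsilon\rceil$ independent features have cost at most $2\varepsilon\mathcal I_0$.*

The coupling may be tuned to the data, the noise level and the cost, with unlimited computation. The comparison still holds, with no dependence on $N$ or $\sigma$ and no logarithmic factor. Variance behaves very differently: in the one-hot example, no finite number of independent features matches the coupling.

**What the theorem does not say.** The error in Corollary 3.2 is relative to $\mathcal I_0$. Once the approximation is already accurate, a coupling can still speed up further convergence.

There is also no analogue for recovering one fixed target. Let $z=e+\zeta$, where $e$ is a unit vector and $\zeta$ is an isotropic centred Gaussian on $e^\perp$ with $\mathbb E\|\zeta\|^2=s$. The antithetic pair $e\pm\zeta$ spans $e$. The squared distance from $e$ to the span of $M$ independent features tends to $s/(s+M)$ as $N\to\infty$, and this is close to $1$ when $s\gg M$.

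## 4 Determinantal couplings

Independent features can miss a direction altogether, which is expensive at low noise. In the one-hot example, $\mathcal I_{\rm KL}(\eta^{\otimes M})\to\infty$ as $\sigma\to0$ for every fixed $M$. We now construct a coupling that avoids this loss. Throughout this section, $X=zz^\top$ has rank one.

### 4.1 Solving the entropic OT problem

> **Definition 4.1 (Determinantal coupling).** The *determinantal coupling* $\mu_m^{\det}$ is the law
> $$d\mu_m^{\det}\ \propto\ \det(\widehat K+\sigma^2I)\prod_{i=1}^m\frac{d\eta(\omega_i)}{1+z(\omega_i)^\top R\,z(\omega_i)/m},$$
> where the matrix $R\succeq0$ is chosen so that every marginal equals $\eta$.

The determinant favours diverse features. It also favours large ones, and the denominators cancel this second effect exactly.

**Theorem 4.2 (Solution to the entropic OT problem).** *For every rank-one mechanism, every $\sigma>0$ and every $m\ge1$, the following hold.*

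*(i) A suitable $R$ exists. The law $\mu_m^{\det}$ is the unique minimiser of $\mathcal I_{\rm KL}(\mu)+\frac12\mathrm{KL}(\mu\|\eta^{\otimes m})$ over $\Lambda_m(\eta)$.*

*(ii) Under $\mu_m^{\det}$, every $F\in L^2(\eta)$ satisfies $\operatorname{Var}\big(\frac1m\sum_iF(\omega_i)\big)\le\frac1m\operatorname{Var}_\eta F$.*

*(iii) $\mathcal I_{\rm KL}(\mu_m^{\det})\le\mathcal I_{\rm KL}(\eta^{\otimes m})$, with equality only if $\mu_m^{\det}=\eta^{\otimes m}$.*

*(iv) For every $\mu\in\Lambda_m(\eta)$ and every integer $\rho\ge1$,*
$$\mathcal I_{\rm KL}(\mu_{\rho m}^{\det})\le\mathcal I_{\rm KL}(\mu)+\frac{\min\{m,d_{\rm eff}\}}{2\rho}.$$

*Proof sketch.* The expected determinant of a sample is a stable polynomial in the mass and second moments of the sampling measure. This reduces the marginal constraint to a matrix fixed point, and makes the normalising constant log-concave in the measure. Log-concavity gives (ii) directly. For (iv), it lets us replace $\eta$ by the empirical measure of one draw from the competing coupling, where a direct estimate is possible. See Apps B.1–B.3. ∎

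Part (ii) covers kernel estimates at new inputs, so fitting the coupling to training data cannot raise the variance elsewhere. Part (iv) with $\rho=1$ solves the unregularised OT problem to within half a nat per feature, however small the noise.

### 4.2 Guarantees for prediction

Predictions depend on $\widehat A^{-1}$, which is a biased estimate of $A^{-1}$. Every coupling has $\mathbb E\widehat A^{-1}\succeq A^{-1}$, by operator convexity of the inverse. The determinantal coupling also satisfies an upper bound.

**Theorem 4.3 (Inverse bound).** *Let $G\subseteq\Omega$ be an event and put $K_G=\mathbb E[zz^\top\mathbf 1_G]$. Suppose that $1/\eta(G)\le L<m$, and that $z^\top(K_G+\sigma^2I)^{-1}z\le L$ on $G$. Then under $\mu_m^{\det}$,*
$$\mathbb E\,\widehat A^{-1}\preceq\Big(\sigma^2I+\big(1-\tfrac Lm\big)K_G\Big)^{-1}.$$

*Proof sketch.* The expected inverse has a closed form. Real-rootedness shows that it is close to the matrix $R$ of Def. 4.1, and the fixed-point equation for $R$ then yields the bound. See App. B.4. ∎

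The coupling does not depend on $G$. The freedom to choose $G$ lets the theorem cover unbounded features, such as Laplace features. Taking $G=\Omega$ gives the following.

**Corollary 4.4 (Regression without oversampling).** *Suppose that $z^\top A^{-1}z\le L$ almost surely, where $1\le L<m$. Then under $\mu_m^{\det}$,*
$$\mathbb E\,\mathrm{KL}\big(\mathcal N(0,A)\,\|\,\mathcal N(0,\widehat A)\big)\le\frac{L\,d_{\rm eff}}{2(m-L)}.$$
*If the labels are drawn from the exact GP, the mean squared error of the approximate posterior mean at the inputs is at most $m/(m-L)$ times the Bayes risk.*

By the chain rule, the first bound also controls the expected KL divergence from the exact to the approximate predictive posterior, for any split of the inputs into training and test sets.

Thus $2L$ coupled features come within a factor of two of the Bayes risk. The standard guarantee for independent features needs order $L\log d_{\rm eff}$ of them (Avron et al., 2017). Independent features do need extra samples. In the one-hot example we may take $L=N$, while they need order $N\log(1/\sigma^2)$ samples to reach a constant multiple of the Bayes risk.

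The next corollary needs no assumption on the features. It compares against every coupling under the spectral approximation criterion of Avron et al. (2017).

**Corollary 4.5 (Comparison with any coupling).** *Let $0\le\varepsilon,\delta<1$. Suppose that some coupling of $m$ features satisfies $(1-\varepsilon)A\preceq\widehat A\preceq(1+\varepsilon)A$ with probability at least $1-\delta$. Put $\theta=(1-\varepsilon)(1-\delta)$ and $L=(1+\varepsilon)m/\theta$. Then for every $M>L$, the coupling $\mu_M^{\det}$ satisfies*
$$\mathbb E\,\widehat A^{-1}\preceq\frac{1}{\theta(1-L/M)}\,A^{-1}.$$

### 4.3 Sampling the coupling

**Proposition 4.6 (Polynomial-time sampling).** *Let $\Omega$ be finite, and let $\eta$, $z$ and $\sigma^2$ be rational. In expected time polynomial in the input size, $m$ and $b$, one can sample from a member of $\Lambda_m(\eta)$ that is within total variation distance $2^{-b}$ of $\mu_m^{\det}$.*

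The proof is in App. B.5. For continuous $\eta$, one can apply the construction to the empirical measure of an independent pool of frequencies. The marginals remain exactly $\eta$, and the other guarantees hold relative to the pool.

## 5 Discussion and outlook

**Marginals matter more than couplings.** At a fixed relative accuracy, optimising the coupling for a spectral cost can save only a constant factor in the number of features. Larger savings must come from changing the frequency distribution or the basis functions. A coupling can still protect against rare, costly omissions, and the determinantal coupling does so without raising the variance.

**Limitations.** Our results are theoretical, and we report no experiments. The sampler in Sec. 4.3 handles $N\times N$ matrices, so it is not yet a scalable algorithm. The additive error in Thm. 4.2(iv) also leaves room for gains of order one nat per feature from special structure, such as orthogonality.

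**Beyond spectral costs.** Reid et al. (2024) did observe downstream gains in two settings, and both lie outside Thm. 3.1. Graph random features are quadratic in the samples, and row-normalised attention is not a concave spectral statistic. How much the best coupling can gain in those settings remains open.

## A Proof of the spectral correlation gap

### A.1 Reductions and a leave-one-out identity

By Löwner's theorem (Bhatia, 1997, Ch. V), the function in Thm. 3.1(a) has the form
$$g(x)=bx+\int_{(0,\infty)}\frac{x}{x+t}\,d\pi(t),$$
with $b\ge0$ and $\pi$ a nonnegative measure. The function in (b) has the same form with $\min(x,t)$ as the integrand.

The linear term has the same expectation for both estimators. By Tonelli's theorem and rescaling $X$, it therefore suffices to prove (a) and (b) respectively for
$$f(B)=\operatorname{tr}B(I+B)^{-1},\qquad \varphi(B)=\operatorname{tr}\min(B,1).$$
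Since $f\le\varphi\le2f$, the last sentence of (b) will follow from (a).

Let $(\omega_1,\dots,\omega_m)\sim\mu$. Independently of these, draw $\xi_1,\dots,\xi_M$ i.i.d. from $\eta$. Define
$$S=\frac1M\sum_{j<M}X(\xi_j),\quad S_\omega=S+\frac{X(\omega)}M,\quad H=(I+S)^{-1},\quad H_\omega=(I+S_\omega)^{-1}.$$
Then $\widehat K_M=S_{\xi_M}\succeq S$. Each pair $(S,\omega_i)$ has the same law as $(S,\xi_M)$, and the $\xi_j$ are exchangeable. Hence for every bounded Borel function $q$,
$$\mathbb E\operatorname{tr}\big[X(\omega_i)\,q(S_{\omega_i})\big]=\mathbb E\operatorname{tr}\big[\widehat K_M\,q(\widehat K_M)\big].\tag{2}$$
This is the only property of $\mu$ that we use.

Factor $X(\omega)=ZZ^\top$, rotating the columns of $Z$ so that $T=Z^\top HZ/M$ is diagonal, with entries $t_k\ge0$. From $(I+S_\omega)HZ=Z(I+T)$ we obtain
$$H_\omega Z=HZ(I+T)^{-1}.\tag{3}$$
We therefore have
$$\tau_\omega:=\frac{\operatorname{tr}X(\omega)H}{M}=\sum_kt_k,\qquad \ell_\omega:=\frac{\operatorname{tr}X(\omega)H_\omega}{M}=\sum_k\frac{t_k}{1+t_k}.$$
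By Eq. 2,
$$\mathbb E\,\ell_{\omega_i}=\frac1M\,\mathbb Ef(\widehat K_M).\tag{4}$$

### A.2 Proof of Thm. 3.1(a)

**Lemma A.1 (Shrinking a feature).** *For $B\succeq0$, a vector $v$ and $w\in[0,1]$,*
$$f(B+vv^\top)\le f(B+w^2vv^\top)+1-w.$$

*Proof.* Assume $v\ne0$. Put $b=v^\top(I+B)^{-2}v$ and $c=v^\top(I+B)^{-1}v$, so that $b\le c$. The Sherman–Morrison formula gives $f(B+svv^\top)=f(B)+sb/(1+sc)$. The two values of $f$ thus differ by
$$\frac{b(1-w^2)}{(1+c)(1+w^2c)}\le\frac{c(1-w^2)}{c(1+w)^2}\le1-w.\qquad∎$$

Let $Z_i,T_i$ be the matrices of App. A.1 for $\omega_i$. Apply Lemma A.1 to each column of each $Z_i/\sqrt m$ in turn, with $w=1/(1+t_k)$. This gives
$$f(\widehat K_\mu)\le f(B)+\sum_i\ell_{\omega_i},\qquad B=\frac1m\sum_iZ_i(I+T_i)^{-2}Z_i^\top.$$

Expanding $\|(I+B)^{-1/2}-(I+B)^{1/2}H\|_F^2\ge0$ gives the tangent bound
$$f(B)\le\|I-H\|_F^2+\operatorname{tr}HBH.$$
By Eq. 3, $\operatorname{tr}HBH=\frac1m\sum_i\operatorname{tr}[X(\omega_i)H_{\omega_i}^2]$.

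Write $\widehat H=(I+\widehat K_M)^{-1}$. Since $S\preceq\widehat K_M$, monotonicity of eigenvalues gives $\|I-H\|_F\le\|I-\widehat H\|_F$. Taking expectations and using Eqs 2 and 4,
$$\mathbb Ef(\widehat K_\mu)\le\mathbb E\Big[\|I-\widehat H\|_F^2+\operatorname{tr}\widehat K_M\widehat H^2\Big]+\frac mM\,\mathbb Ef(\widehat K_M).$$
The bracket equals $f(\widehat K_M)$, because $\frac{x^2}{(1+x)^2}+\frac{x}{(1+x)^2}=\frac x{1+x}$. ∎

### A.3 Proof of Thm. 3.1(b)

Fix $p\ge1$ and let $h(x)=\min(1,x^{-p})$, with $h(0)=1$. Put
$$a_\omega=\operatorname{tr}X(\omega)h(S),\qquad a'_\omega=\operatorname{tr}X(\omega)h(S_\omega).$$

**Lemma A.2 (Adding a feature to the sample).** *For every $\omega$, $\ \min(a_\omega,rm)\le a'_\omega+5prm\,\ell_\omega$.*

*Proof.* We drop the subscript $\omega$ from $a,a',\tau,\ell$ and write $X=X(\omega)$. Define
$$\Delta(x,y)=\frac{h(x)-h(y)}{y-x}\ge0,\qquad\Delta(x,x)=0.$$
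Let $x<y$. If $y\le1$, then $\Delta(x,y)=0$. Otherwise put $x'=\max(x,1)$ and use $1-s^p\le p(1-s)$ to get
$$\Delta(x,y)\le h(x)\frac{1-(x'/y)^p}{y-x'}\le\frac{p\,h(x)}y\le\frac{2p\,h(x)}{1+y}.$$
By symmetry, for all $x,y\ge0$,
$$\Delta(x,y)\le2p\Big[\frac{h(x)}{1+y}+\frac{h(y)}{1+x}\Big].$$

Let $(x_k,u_k)$ and $(y_l,v_l)$ be orthonormal eigenpairs of $S$ and $S_\omega$. Then $(y_l-x_k)u_k^\top v_l=u_k^\top Xv_l/M$, so
$$a-a'=\frac1M\sum_{k,l}\Delta(x_k,y_l)\,(u_k^\top Xv_l)^2.$$
Since $(u^\top Xv)^2\le(u^\top Xu)(v^\top Xv)$, it follows that
$$a-a'\le2p\,(a\ell+a'\tau).$$

If $5p\ell\ge1$, the lemma is trivial. Otherwise every $t_k/(1+t_k)$ is below $1/5$, so $\tau\le\frac54\ell$. Then
$$a'\ge a\,\frac{1-2p\ell}{1+\frac52p\ell}\ge a(1-5p\ell)\ge\min(a,rm)(1-5p\ell)\ge\min(a,rm)-5prm\,\ell.\qquad∎$$

We need two elementary facts about $\varphi$.

- For $B\succeq0$ and $0\preceq Q\preceq I$, we have $\varphi(B)\le\operatorname{tr}(I-Q)+\operatorname{tr}QB$. To see this, work in an eigenbasis of $B$ and use $\min(x,1)\le1-q+qx$ for $q\in[0,1]$.
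- Adding a positive semidefinite matrix of rank at most $r$ raises $\varphi$ by at most $r$, by eigenvalue interlacing.

Delete from $\widehat K_\mu$ every feature with $a_{\omega_i}>rm$, at a price of $r$ each. Apply the first fact to the remaining sum, with $Q=h(S)$. This gives
$$\varphi(\widehat K_\mu)\le\operatorname{tr}\big(I-h(S)\big)+\frac1m\sum_i\min(a_{\omega_i},rm).$$
The function $1-h$ is nondecreasing, so we may replace $S$ by $\widehat K_M$ in the first term. Lemma A.2 and Eqs 2 and 4 now give
$$\mathbb E\varphi(\widehat K_\mu)\le\mathbb E\operatorname{tr}\big[I-h(\widehat K_M)+\widehat K_Mh(\widehat K_M)\big]+\frac{5prm}M\,\mathbb Ef(\widehat K_M).$$

The function $1-h(x)+xh(x)$ equals $x$ for $x\le1$. For $x>1$ it equals $1+(x-1)x^{-p}$, which is at most $1+1/p$ by Bernoulli's inequality. Using $f\le\varphi$, we conclude that
$$\mathbb E\varphi(\widehat K_\mu)\le\Big(1+\frac1p+\frac{5prm}M\Big)\mathbb E\varphi(\widehat K_M).$$
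Take $p=\sqrt{M/(5rm)}\ge1$ and note that $2\sqrt5<5$. ∎

## B Proofs for determinantal couplings

Rescale $z$ so that $\sigma=1$. Put $v=z/\sqrt m$ and $v_i=v(\omega_i)$, and let
$$D=\det\Big(I+\sum_{i=1}^mv_iv_i^\top\Big),\qquad\text{so that}\qquad\mathcal I_{\rm KL}(\mu)=\gamma-\tfrac12\mathbb E_\mu\log D.$$
We write $(p)_k=p(p-1)\cdots(p-k+1)$, and $e_k$ for the $k$th elementary symmetric polynomial.

### B.1 Expected determinants

Let $\nu$ be a finite measure on $\Omega$ with mass $s>0$ and finite second moment $B=\int vv^\top d\nu$. Let $\beta_1,\dots,\beta_N$ be the eigenvalues of $B$. The two lemmas below use standard arguments for stable polynomials, which we include for completeness.

**Lemma B.1.** *For every $N\times N$ matrix $C$ and every integer $p\ge0$,*
$$\int\det\Big(C+\sum_{i=1}^pv_iv_i^\top\Big)d\nu^{\otimes p}=\sum_{k=0}^p(p)_k\,s^{p-k}\,[w^k]\det(C+wB),$$
*where $[w^k]$ extracts the coefficient of $w^k$.*

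*Proof.* We have $\det(C+vv^\top)=\det C+v^\top\operatorname{adj}(C)v$. Integrating one frequency therefore gives $(s+\partial_w)\det(C+wB)|_{w=0}$. Integrating $p$ frequencies gives the operator $(s+\partial_w)^p$. ∎

Write $P_p(\nu)$ for this integral when $C=I$. Then $P_p=\sum_k(p)_ks^{p-k}e_k(\beta)$, and in particular
$$P_m(\nu)=\pi(s,\beta):=\prod_{j=1}^N(1+\beta_j\partial_s)\,s^m.$$
Also define
$$R_p(\nu)=\frac1{P_p(\nu)}\int\operatorname{adj}\Big(I+\sum_{i=1}^pv_iv_i^\top\Big)d\nu^{\otimes p}.$$
This is a weighted average of the matrices $(I+\sum_iv_iv_i^\top)^{-1}$, so $0\prec R_p\preceq I$.

Differentiating Lemma B.1 in $C$ shows that $R_p$ is diagonal in an eigenbasis of $B$. Its $j$th eigenvalue is $P_p^{(j)}/P_p$, where the superscript means that $\beta_j$ is set to zero.

**Lemma B.2 (Log-concavity).** *$\log P_m$ is a concave function of $(s,B)$ on $\{s>0,\ B\succeq0\}$.*

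*Proof.* Suppose a polynomial $q(s)$ has no zero in the open upper half-plane, and $\operatorname{Im}\beta>0$. Then $q+\beta q'$ has no zero there either, since $\operatorname{Im}(q'/q)\le0$ while $\operatorname{Im}(-1/\beta)>0$. By induction, $\pi\ne0$ whenever all its arguments lie in the upper half-plane. By conjugation, the same holds for the lower half-plane.

The polynomial $\pi$ is homogeneous of degree $m$. For a positive vector $x$ and a real vector $y$, the polynomial $t\mapsto\pi(x+ty)=t^m\pi(x/t+y)$ thus has only real roots. Its logarithm is therefore concave near $t=0$. Hence $\log\pi$ is concave on the positive orthant, and by continuity on $\{s>0,\ \beta\ge0\}$.

We pass to matrices as in Davis (1957). For orthogonal $U$, the diagonal of $U^\top BU$ is a convex combination of permutations of $\beta$. As $\pi$ is symmetric in $\beta$,
$$\log P_m=\min_U\log\pi\big(s,\operatorname{diag}(U^\top BU)\big).$$
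This is a minimum of concave functions of $(s,B)$. ∎

### B.2 Proof of Thm. 4.2(i)–(iii)

**Existence.** For $0\preceq R\preceq I$, let $\nu_R$ be the probability measure proportional to $\eta/(1+v^\top Rv)$. Its second moment is continuous in $R$, by dominated convergence. So $R\mapsto R_{m-1}(\nu_R)$ is a continuous map from the compact convex set $\{0\preceq R\preceq I\}$ to itself. Brouwer's theorem gives a fixed point $R$. Put $\nu=\nu_R$ and $u=d\nu/d\eta$.

Consider the exchangeable law $D\,d\nu^{\otimes m}/P_m(\nu)$. Integrating out $m-1$ frequencies shows that each marginal is
$$\frac{P_{m-1}(\nu)}{P_m(\nu)}\,(1+v^\top Rv)\,d\nu.\tag{5}$$
This probability measure is proportional to $\eta$, so it equals $\eta$. We have constructed $\mu_m^{\det}$.

**Optimality.** Both $\log u$ and $\log D$ are integrable under every coupling, because $\mathbb E\|v\|^2<\infty$. Put
$$c_*=\log P_m(\nu)-m\,\mathbb E_\eta\log u.$$
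For every $\mu\in\Lambda_m(\eta)$,
$$\mathrm{KL}(\mu\|\mu_m^{\det})=\mathrm{KL}(\mu\|\eta^{\otimes m})-\mathbb E_\mu\log D+c_*.$$
The right-hand side is twice the objective in (i), plus a constant. This proves (i).

Substituting $\mu=\mu_m^{\det}$ and then $\mu=\eta^{\otimes m}$ gives
$$\mathbb E_{\mu_m^{\det}}\log D=c_*+\mathrm{KL}(\mu_m^{\det}\|\eta^{\otimes m}),\qquad\mathbb E_{\eta^{\otimes m}}\log D=c_*-\mathrm{KL}(\eta^{\otimes m}\|\mu_m^{\det}).\tag{6}$$
This proves (iii).

**Variance.** Let $m\ge2$, and let $F$ be bounded with $\mathbb E_\eta F=0$. For small $|t|$,
$$\frac{P_m((1+tF)\nu)}{P_m(\nu)}=\mathbb E_{\mu_m^{\det}}\prod_i\big(1+tF(\omega_i)\big)=1+\binom m2t^2\,\mathbb E\,F(\omega_1)F(\omega_2)+O(t^3).$$
By Lemma B.2, the logarithm of this expression is concave in $t$. Hence $\mathbb E\,F(\omega_1)F(\omega_2)\le0$. The inequality extends to all centred $F\in L^2(\eta)$ by density, which proves (ii). ∎

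### B.3 Proof of Thm. 4.2(iv)

For a tuple $\omega_{1:m}$, define the leverages $\ell_i=v_i^\top(I+\widehat K)^{-1}v_i\in[0,1)$. Let
$$\psi(x)=x+(1-x)\log(1-x)=\sum_{k\ge2}\frac{x^k}{k(k-1)}\le x^2.$$

**Lemma B.3 (Resampling one tuple).** *For any weights $u_i>0$, the measure $\widehat\nu=\frac1m\sum_iu_i\delta_{\omega_i}$ satisfies*
$$\log P_m(\widehat\nu)\ge\log D+\sum_i\log u_i-\sum_i\psi(\ell_i).$$

*Proof.* Let $V=(v_i^\top v_j)_{i,j\le m}$, $\bar u=\frac1m\sum_iu_i$ and $c_k=(m)_k/m^k$. The Cauchy–Binet formula gives
$$P_m(\widehat\nu)=\sum_{T\subseteq[m]}c_{|T|}\,\bar u^{\,m-|T|}\det V_T\prod_{i\in T}u_i,\qquad D=\sum_{T\subseteq[m]}\det V_T.$$

Draw $T$ with probability $\det V_T/D$. This is a determinantal process with marginal kernel $V(I+V)^{-1}$. So $\mathbb P(i\in T)=\ell_i$, and $J=m-|T|$ is a sum of $m$ independent Bernoulli variables (Hough et al., 2006). Its mean is $j=\sum_i(1-\ell_i)>0$.

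Jensen's inequality gives
$$\log P_m(\widehat\nu)\ge\log D+\mathbb E\log c_{|T|}+j\log\bar u+\sum_i\ell_i\log u_i,$$
and the log-sum inequality gives
$$j\log\bar u\ge\sum_i(1-\ell_i)\log\frac{u_i}{1-\ell_i}+j\log\frac jm.$$
It remains to show that $\mathbb E\log c_{|T|}+j\log(j/m)\ge-(m-j)$. Since $c_{|T|}=m!/(J!\,m^{m-J})$, this is equivalent to
$$\mathbb E\log J!-j\log j+j\le\log m!-m\log m+m.\tag{7}$$

Among sums of $m$ independent Bernoulli variables with a given mean, the binomial maximises the expectation of every convex function (Hoeffding, 1956). The sequence $\log k!$ is convex, so we may take $J\sim\mathrm{Bin}(m,p)$ with $j=mp$.

The left-hand side of Eq. 7 then has derivative $m\,[\mathbb E\log(1+J')-\log(mp)]$ in $p$, where $J'\sim\mathrm{Bin}(m-1,p)$. This is nonnegative by Jensen's inequality, because
$$\mathbb E\frac1{1+J'}=\frac{1-(1-p)^m}{mp}\le\frac1{mp}.$$
At $p=1$, Eq. 7 is an equality. It therefore holds for all $p$. ∎

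Now draw $\omega_{1:m}$ from any $\mu\in\Lambda_m(\eta)$, and take $u_i=u(\omega_i)$. The marginal constraint gives $\mathbb E_\mu\widehat\nu=\nu$. By Lemmas B.2 and B.3,
$$\log P_m(\nu)\ge\mathbb E_\mu\log P_m(\widehat\nu)\ge\mathbb E_\mu\log D+m\,\mathbb E_\eta\log u-\mathbb E_\mu\sum_i\ell_i^2.$$
Eq. 6 shows that $\mathbb E_{\mu_m^{\det}}\log D\ge c_*$. Combining the two,
$$\mathcal I_{\rm KL}(\mu_m^{\det})\le\mathcal I_{\rm KL}(\mu)+\tfrac12\,\mathbb E_\mu\sum_i\ell_i^2.$$

Apply this with $\rho m$ features to the coupling that repeats each frequency of $\mu$ exactly $\rho$ times. Repetition leaves $\widehat K$ unchanged and divides every leverage by $\rho$. The error term becomes $\frac1{2\rho}\mathbb E_\mu\sum_i\ell_i^2$.

Finally, $\sum_i\ell_i^2\le\sum_i\ell_i=f(\widehat K)\le m$, and concavity gives $\mathbb Ef(\widehat K)\le f(K)=d_{\rm eff}$. ∎

### B.4 Proofs of Thm. 4.3 and its corollaries

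*Proof of Thm. 4.3.* Keep $\nu$ and $R=R_{m-1}(\nu)$ from App. B.2, so that $s=1$. By definition, $\mathbb E\widehat A^{-1}=R_m(\nu)$. Put $\kappa=mP_{m-1}/P_m$. Since Eq. 5 equals $\eta$,
$$\kappa=m\,\mathbb E_\eta\frac1{1+v^\top Rv},\qquad\kappa B=\mathbb E_\eta\frac{zz^\top}{1+v^\top Rv}.\tag{8}$$

**Comparing $R_m$ with $R$.** Fix $j$, and let $q(s)$ be $\pi(s,\beta)$ with $\beta_j$ set to zero. Then $\pi=q+\beta_jq'$. Below, all polynomials and their $s$-derivatives are evaluated at $s=1$. We have
$$\pi=P_m,\qquad\pi'=mP_{m-1},\qquad q=P_m^{(j)},\qquad q'=mP_{m-1}^{(j)}.$$
So $\kappa=\pi'/\pi$. Put $\kappa_j=q'/q$. The $j$th eigenvalues of $R_m^{-1}$ and $R^{-1}$ are respectively
$$\frac\pi q=1+\kappa_j\beta_j,\qquad\frac{\pi'}{q'}=\frac\kappa{\kappa_j}+\kappa\beta_j.$$

The operator $1+\beta\partial_s$ preserves real-rootedness for real $\beta$, and $q$ has nonnegative coefficients. Hence the roots $s_1,\dots,s_m$ of $q$ are real and nonpositive. With $x_i=1/(1-s_i)\in(0,1]$,
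$$\kappa_j=\sum_ix_i,\qquad\frac{q''}{q'}=\kappa_j-\frac{\sum_ix_i^2}{\sum_ix_i}\in[\kappa_j-1,\kappa_j].$$
The ratio $\kappa=(q'+\beta_jq'')/(q+\beta_jq')$ lies between $q''/q'$ and $q'/q$. So $\kappa\le\kappa_j\le\kappa+1$, and therefore
$$R_m^{-1}\succeq I+\kappa B,\qquad R^{-1}\succeq\frac{I}{1+1/\kappa}+\kappa B.\tag{9}$$

**Bounding the fixed point.** Let $c$ be the smallest number with $R\preceq c(I+K_G)^{-1}$, and put $b=1+cL/m$. On $G$ we have $1+v^\top Rv\le b$. Eq. 8 then gives
$$\kappa B\succeq\frac{K_G}b,\qquad\kappa\ge\frac{m\,\eta(G)}b\ge\frac m{bL}.$$

Suppose that $c>m/(m-L)$. Then $b<c$, so $1+1/\kappa\le1+bL/m<b$. Eq. 9 now yields $R^{-1}\succeq(I+K_G)/b$, which contradicts the minimality of $c$.

Hence $c\le m/(m-L)$, and so $b\le m/(m-L)$. The first inequality in Eq. 9 gives $R_m^{-1}\succeq I+(1-L/m)K_G$. ∎

We now restore a general $\sigma$.

*Proof of Corollary 4.4.* Let $\Xi=\mathbb E\widehat A^{-1}-A^{-1}$, and let $\lambda_j$ be the eigenvalues of $K$. Thm. 4.3 with $G=\Omega$ gives
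$$\operatorname{tr}A\Xi\le\sum_j\frac{(L/m)\lambda_j}{\sigma^2+(1-L/m)\lambda_j}\le\frac L{m-L}\,d_{\rm eff}.$$
The expected KL divergences in the two directions sum to $\frac12\operatorname{tr}A\Xi$. This proves the first claim.

For labels $\mathbf y$, the exact and approximate posterior means differ by $\sigma^2E\mathbf y$, where $E=\widehat A^{-1}-A^{-1}$. Since $\sigma^2I\preceq\widehat A$ and $\mathbb E\widehat A=A$,
$$\mathbb E[\sigma^4E^2]\preceq\sigma^2\,\mathbb E[E\widehat AE]=\sigma^2\,\Xi.$$
For $\mathbf y\sim\mathcal N(0,A)$ independent of the features, the excess risk is thus at most $\sigma^2\operatorname{tr}A\Xi$. The Bayes risk is $\sigma^2d_{\rm eff}$, and the second claim follows. ∎

*Proof of Corollary 4.5.* Let $\mathcal E$ be the event that the given coupling achieves the spectral approximation. Take
$$G=\{\omega:z^\top A^{-1}z\le(1+\varepsilon)m\}.$$
On $\mathcal E$, each feature satisfies $z_iz_i^\top/m\preceq(1+\varepsilon)A$, so every $\omega_i$ lies in $G$. Hence $\eta(G)\ge1-\delta$, and
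$$K_G+\sigma^2I\succeq\mathbb E[\widehat A\,\mathbf 1_{\mathcal E}]\succeq\theta A.$$
It follows that $z^\top(K_G+\sigma^2I)^{-1}z\le L$ on $G$, and that $L\eta(G)\ge1$. Apply Thm. 4.3 with $M$ features, and use $\sigma^2I+(1-L/M)K_G\succeq(1-L/M)\theta A$. ∎

### B.5 Proof of Proposition 4.6

For $\vartheta\in\mathbb R^\Omega$, let $\mu^\vartheta$ be the law proportional to $D\prod_ie^{\vartheta(\omega_i)}d\eta^{\otimes m}$. Define
$$\Phi(\vartheta)=\log P_m(e^\vartheta\eta)-m\,\mathbb E_\eta\vartheta.$$
This is a log-Laplace transform minus a linear function, so it is convex. It is $2m$-Lipschitz in the supremum norm, and Lemma B.1 evaluates it in polynomial time.

Put $\vartheta^*=-\log(1+v^\top Rv)$. This point lies in the box $[-\log(1+\max\|v\|^2),0]^\Omega$. Since $\mu_m^{\det}=\mu^{\vartheta^*}$ has marginals $\eta$,
$$\Phi(\vartheta)-\Phi(\vartheta^*)=\mathrm{KL}(\mu_m^{\det}\|\mu^\vartheta).$$
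The ellipsoid method (Grötschel et al., 1988), followed by rounding, finds rational weights $e^\vartheta$ for which this difference is at most $\delta$. Its running time is polynomial in the input size, $m$ and $\log(1/\delta)$.

Lemma B.1, with $C=I+\sum_{i\le k}v_iv_i^\top$, gives the exact law of the first $k$ frequencies under $\mu^\vartheta$. We can therefore sample the frequencies one at a time, and compute their common marginal $\eta'$.

Finally, move each frequency independently according to a maximal coupling of $\eta'$ with $\eta$. The resulting law has marginals exactly $\eta$. By Pinsker's inequality and a union bound, it is within total variation distance $(m+1)\sqrt{\delta/2}$ of $\mu_m^{\det}$. Taking $\delta=4^{-b}/(m+1)^2$ completes the proof. ∎
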